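\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\QED}{\hfill$\Box$\medskip}
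\newcommand{\step}[1]{\smallskip\noindent\underline{\it #1}.}

\begin{document}

\title[Tail exponents of Gaussian random fields]
{The tail exponent of Gaussian random fields with H\"older definable covariance, and freezing on a line of maximum variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Let $X(t)$, $t\in E$, with $E\subset\R^d$ compact, be a centered continuous Gaussian random field with maximum variance $1$. Suppose that its covariance is H\"older continuous and definable in an o-minimal structure; every continuous semialgebraic covariance qualifies. With no further condition on the set of maximum variance or on the correlation near it, we prove that $\pk{\sup_E X>u}=u^{\theta+o(1)}\Psi(u)$ for some $\theta\ge0$, where $\Psi$ is the standard normal tail. The exponent is given by a variational formula in terms of rate-distortion functions. This formula holds whenever the covering numbers grow polynomially and the balls of the canonical metric form a Vapnik--Chervonenkis class. If the field degenerates on a line of maximum variance, $\theta$ can depend continuously on the coefficients of the covariance, and it can be irrational when all the data are rational. We compute $\theta$ for a family of aggregated Shepp statistics of fractional Brownian motions, and find the exact asymptotics in the case of one Brownian motion.

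\section{Introduction}

Let $X(t)$, $t\in E$, be a centered Gaussian random field with continuous trajectories, whose standard deviation $\sigma(t)$ has maximum $1$. Since the work of Pickands \cite{Pic} and Piterbarg \cite{Pit}, the probability
$$\pi(u)=\pk{\sup_{t\in E}X(t)>u},\qquad u\to\infty,$$
has been evaluated for a growing list of local models; see, e.g., \cite{DHJ,DHL,Liu,BDL,Nov}. The typical answer is $\pi(u)\sim Cu^{\theta}\Psi(u)$, possibly with a slowly varying factor. Here $\Psi$ is the tail of a standard normal variable. We call $\theta$ the \emph{tail exponent}.

Our starting point is the paper of P.~Liu \cite{Liu}, which treats planar fields whose variance is maximal on a smooth curve $s=f(t)$. Near the curve the correlation $r$ and the standard deviation are assumed to satisfy
\begin{equation}\label{liu}
1-r(s,t,s',t')\sim\rho_1^2(|s-s'|)+\rho_2^2(|t-t'|),\qquad 1-\sigma(s,t)\sim v^2\big(g(t)|s-f(t)|\big),
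\end{equation}
where $\rho_1^2,\rho_2^2,v^2$ vary regularly with indices $\alpha_1,\alpha_2,\beta$. The tail exponent is then a function of these three indices, for instance $2/\alpha_1+2/\alpha_2-2/\beta$. Multiplying $\rho_i$ or $v$ by a constant changes only $C$. It is essential in \eqref{liu} that the correlation does not degenerate on the curve, and already the case of a rank one correlation structure is set aside in \cite{Liu}.

Two questions lie behind such computations. Does a tail exponent exist for every covariance given by a reasonable formula, however degenerate? If so, which feature of the covariance determines it?

The following example shows that the expected answer to the second question is wrong. Let $B$ be a standard Brownian motion, $\xi$ an independent $N(0,1)$ variable, $c>1$, and
\begin{equation}\label{ex}
X(s,t)=\sqrt{1-cs}\;\xi+B(t+s)-B(t),\qquad (s,t)\in[0,1/c]\times[0,1].
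\end{equation}
This field combines the two motivating examples of \cite{Liu}, the Shepp statistic and the aggregation of independent processes under a budget constraint. Its variance $1-(c-1)s$ is maximal on the line $s=0$, where the field collapses to the single variable $\xi$. We show in Proposition \ref{p:BM} that
$$\pi(u)\sim\Gamma(1-1/c)\,\big(c^2u^2/2\big)^{1/c}\,\Psi(u).$$
Thus $\theta=2/c$ varies with the coefficient $c$. Near the line, a change of $c$ alters the canonical metric and the function $1-\sigma^2$ only by bounded factors. Hence no quantity that is insensitive to bounded factors can determine $\theta$. This applies in particular to the growth orders of covering numbers, on which the general bounds of \cite{AS,Sam,T94} are based.

In this paper we answer both questions for a large class of fields. Theorem \ref{t:var} evaluates $\ln(\pi(u)/\Psi(u))$ up to $o(\ln u)$ by a variational formula that contains no unspecified constant. It requires polynomial covering numbers and that the metric balls form a Vapnik--Chervonenkis (VC) class. Theorem \ref{t:exp} shows that the tail exponent exists for every H\"older continuous covariance on a compact subset of $\R^d$ that is definable in an o-minimal structure. No local expansion, self-similarity or non-degeneracy is assumed. In this generality we determine only the power of $u$; constants and logarithmic factors are absorbed in $u^{o(1)}$. Where the double-sum results apply, they are more precise.

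The proofs do not use double sums. We pass to the Laplace transform of the supremum, as in Lifshits \cite{Lif}, and study it by observing a random point of $E$ in Gaussian noise. This is the information-theoretic form of Eldan's stochastic localization \cite{El,EM}. Expected suprema are known to be comparable, up to universal factors, with majorizing measure functionals \cite{T87}, rate-distortion integrals \cite{JL} and integrated Bayes risks \cite{Zad}. By \eqref{ex}, such factors cannot be afforded here. The main new step is Lemma \ref{l:core}: under the VC condition, the mutual information of the Gaussian channel equals the rate-distortion function to first order. This is related to the all-or-nothing phenomenon of \cite{NZ}. The mechanism behind \eqref{ex} is the freezing known from the generalized random energy model \cite{Der,BK}.

The paper is organized as follows. Section 2 gives the variational formula and Section 3 the existence of the exponent. Section 4 contains applications. The proofs are in Section 5, and two auxiliary lemmas are in the Appendix.

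\section{A variational formula}

Let $E$ be a compact metric space and $X(t)$, $t\in E$, a centered Gaussian field with continuous trajectories and $\max_E\sigma=1$. Fix a separable Hilbert space $\HH\subset L^2$ containing all the variables $X(t)$, and write $\phi(t)$ for $X(t)$ regarded as a point of $\HH$. The canonical metric is $\varrho(s,t)=\|\phi(s)-\phi(t)\|$. We assume:

\medskip
{\bf A1.} There is $K<\infty$ such that, for $0<\varepsilon\le1/2$, the set $E$ is covered by at most $\varepsilon^{-K}$ $\varrho$-balls of radius $\varepsilon$.

{\bf A2.} The balls $\{s\in E:\varrho(s,t)\le r\}$, $t\in E$, $r\ge0$, form a VC class.
\medskip

Condition {\bf A2} means that there is a bound on the size of a finite set all of whose subsets can be cut out by balls. It is not a doubling condition. In example \eqref{ex} it holds, although a ball of small radius $r$ may contain an unbounded number of points at mutual distance $r$.

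For Borel probability measures $\nu$ on $\HH$ and $\mu$ on $E$, and for $\lambda>0$, put
\begin{equation}\label{Rdual}
\ell_\nu(t,\lambda)=-\ln\int_{\HH}e^{-\lambda^2\|\phi(t)-w\|^2/2}\,\nu(dw),\qquad
\cR_\mu(\lambda)=\inf_\nu\int_E\ell_\nu(t,\lambda)\,\mu(dt).
\end{equation}
This is Shannon's rate-distortion function in Lagrangian form; see \cite{Bl}. Indeed, let $I(\cdot\,;\cdot)$ denote mutual information and $\KL$ relative entropy. The identity $I(\tau;W)=\inf_\nu\E\KL(\mathrm{Law}(W|\tau)\|\nu)$ and the Gibbs variational principle give
\begin{equation}\label{Rprimal}
\cR_\mu(\lambda)=\inf\Big\{I(\tau;W)+\frac{\lambda^2}{2}\,\E\|\phi(\tau)-W\|^2\Big\},
\end{equation}
where the infimum is over random pairs $(\tau,W)\in E\times\HH$ such that $\tau$ has law $\mu$. Projection onto the closed convex hull of $\phi(E)$ reduces all the distances in \eqref{Rdual}. So $\nu$ may be taken on this hull, and the choice of $\HH$ is immaterial. Define
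\begin{equation}\label{Theta}
\Theta(u)=\sup_\mu\left\{\int_0^1\cR_\mu\Big(\frac ux\Big)\,dx-\frac{u^2}{2}\int_E\big(1-\sigma^2(t)\big)\,\mu(dt)\right\}.
\end{equation}

\begin{theo}\label{t:var}
If {\bf A1} and {\bf A2} hold, then
$$\ln\frac{\pi(u)}{\Psi(u)}=\Theta(u)+O\big((\ln u)^{0.97}\big),\qquad u\to\infty.$$
\end{theo}

\begin{rem}
i) The number $0.97$ has not been optimized. What matters is that the error is $o(\ln u)$.

ii) One may think of $e^{\cR_\mu(u)}$ as the number of cells of size $1/u$ that $\mu$ occupies. If multiplying $\lambda$ by a constant changes $\cR_\mu(\lambda)$ only by $o(\ln\lambda)$, the first integral in \eqref{Theta} reduces to $\cR_\mu(u)$. This is the cell count familiar from the double-sum method. In \eqref{ex}, polynomially many cells appear while the resolution changes by a bounded factor. The integration in $x$ is then indispensable, and we speak of \emph{freezing}.
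\end{rem}

\section{Fields with definable covariance}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$, $n\ge1$, called definable sets, with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Every definable subset of $\R$ is a finite union of points and intervals. A function is definable if its graph is; see \cite{vdD}.

For example, the structure $\R_{\mathrm{an},\exp}$ is o-minimal \cite{DM}. It defines every function built from polynomials, absolute values, real powers, $\exp$, $\ln$ and analytic functions on compact boxes by finitely many arithmetic operations, compositions and case distinctions.

\begin{theo}\label{t:exp}
Let $X(t)$, $t\in E$, with $E\subset\R^d$ compact, be a centered Gaussian field with continuous trajectories and $\max_E\sigma=1$. Suppose that its covariance function on $E\times E$ is H\"older continuous and definable in an o-minimal structure. Then {\bf A1} and {\bf A2} hold, the limit
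$$\theta=\lim_{u\to\infty}\frac{\Theta(u)}{\ln u}\in[0,\infty)$$
exists, and
$$\pi(u)=u^{\theta+o(1)}\,\Psi(u),\qquad u\to\infty.$$
\end{theo}

\begin{rem}
i) By the {\L}ojasiewicz inequality, a continuous semialgebraic function on a compact set is H\"older continuous. So the theorem applies to every continuous semialgebraic covariance on a compact set, normalized to have maximum variance $1$.

ii) The set of maximum variance may have any dimension. It may be singular, meet the boundary of $E$, or be tangent to the principal directions of the correlation. The correlation may have any rank on this set, and may equal $1$ at distinct points.

iii) The theorem covers the aggregation of fractional Brownian motions studied in \cite{Liu}. It does not cover \eqref{liu} in full, since a regularly varying function need not be definable.
\end{rem}

\section{Applications}

Let $2>\alpha_1>\dots>\alpha_n>0$. Let $B_{\alpha_1},\dots,B_{\alpha_n}$ be fractional Brownian motions with $\Var B_{\alpha_i}(t)=t^{\alpha_i}$, and let $\xi$ be an $N(0,1)$ variable, all independent. For $a_i>0$ and $c>a_1+\dots+a_n$ consider the aggregated Shepp field
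\begin{equation}\label{agg}
X(s,t)=\sqrt{1-cs}\;\xi+\sum_{i=1}^n\sqrt{a_i}\,\Big(B_{\alpha_i}\big(t+s^{1/\alpha_i}\big)-B_{\alpha_i}(t)\Big),\qquad(s,t)\in[0,1/c]\times[0,1].
\end{equation}
Put $b_j=\sum_{i>j}a_i$ for $0\le j\le n$, $h_0=0$, and $h_j=2/\alpha_j$ for $j\ge1$. Then $1-\sigma^2(s,t)=(c-b_0)s$, so the variance is maximal on the line $s=0$.

\begin{prop}\label{p:agg}
For the field \eqref{agg} we have $\pi(u)=u^{\theta+o(1)}\Psi(u)$ with
\begin{equation}\label{aggtheta}
\theta=\max_{y\ge0}\left\{\int_0^1\min_{0\le j\le n}\Big(h_j+\frac{b_j\,y}{2x^2}\Big)dx-\frac{(c-b_0)y}{2}\right\}.
\end{equation}
\end{prop}

\begin{cor}\label{c:two}
If $n=1$, then $\theta=2a_1/(\alpha_1c)$. If $n=2$, put $g_1=h_1$, $g_2=h_2-h_1$ and $c_*=a_1+\sqrt{a_1a_2g_2/g_1}$. Then
$$\theta=\begin{cases}
(a_1+a_2)(g_1+g_2)/c,& g_1/a_1\ge g_2/a_2,\\[2pt]
\big(\sqrt{a_1g_1}+\sqrt{a_2g_2}\big)^2/c,& g_1/a_1<g_2/a_2,\ c\ge c_*,\\[2pt]
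g_1+a_2g_2/(c-a_1),& g_1/a_1<g_2/a_2,\ c<c_*.
\end{cases}$$
\end{cor}

For $\alpha_1=1$, $\alpha_2=1/2$, $a_1=2$, $a_2=1$ and $c=4$, the covariance is semialgebraic with rational coefficients, while
$$\pi(u)=u^{3/2+\sqrt2+o(1)}\,\Psi(u).$$
For a single Brownian motion we can also find the constant. The proof does not use Theorem \ref{t:var}, so it gives an independent check of the formula.

\begin{prop}\label{p:BM}
For the field \eqref{ex} with $c>1$,
$$\pi(u)\sim\Gamma(1-1/c)\,\big(c^2u^2/2\big)^{1/c}\,\Psi(u),\qquad u\to\infty.$$
\end{prop}

\section{Proofs}

We write $L=\ln u$. The letter $C$ stands for finite positive constants whose value may change. We first collect the facts about Gaussian observations that we need, and then prove three lemmas.

Let $v$ be a random vector with finitely many values in $\R^N$. Let $g$ be a standard Gaussian vector, with law $\gamma$, and let $Y_\beta=\beta v+\mathbf B(\beta)$, where $\mathbf B$ is a Brownian motion in $\R^N$. Whenever a further variable $A$ is coupled with $v$, both $g$ and $\mathbf B$ are taken independent of $(v,A)$. The vector $Y_\beta$ is a sufficient statistic for $v$ given the path up to time $\beta$. Let $m_\beta$ and $\Sigma_\beta$ be the conditional mean and covariance matrix of $v$ given $Y_\beta$, and put
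$$I(\beta)=I(v;Y_\beta),\qquad D(\beta)=\E\tr\Sigma_\beta,\qquad \Delta(\beta)=\E\tr\big[\beta\Sigma_\beta^2(1+\beta\Sigma_\beta)^{-1}\big]\le D(\beta).$$
The function $D$ is non-increasing, and $I'=D/2$ by \cite{GSV}. Hence
\begin{equation}\label{imm}
\beta D(\beta)\le 2I(\beta)\le\beta D(0),\qquad I(\beta')\le(\beta'/\beta)I(\beta)\quad\text{for }\beta'\ge\beta.
\end{equation}
For a variable $A$ coupled with $v$ put
$$V(A)=\E\big|v-\E[v|A]\big|^2,\qquad R(A,\beta)=I(v;A)+\frac\beta2V(A).$$
The chain rule and \eqref{imm}, applied conditionally on $A$, give
\begin{equation}\label{IR}
I(\beta)\le I(v;A,Y_\beta)=I(v;A)+I(v;Y_\beta\,|\,A)\le R(A,\beta).
\end{equation}
For a random vector $y$ we abbreviate $\KL(\mathrm{Law}(y)\|\gamma)$ to $\KL(y)$. The chain rule also gives
\begin{equation}\label{KLI}
\KL\big(\sqrt\beta\,v+g\big)=\frac\beta2\E|v|^2-I(\beta).
\end{equation}

We use the following three known results.

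\smallskip
(F1) \emph{Brascamp--Lieb inequality} \cite[Theorem 4.1]{BL}. Let $P$ have density $e^{-U}$ with $U$ smooth and $\nabla^2U\ge1$. Then $\Var_Pf\le\E_P\ip{\nabla f}{(\nabla^2U)^{-1}\nabla f}$ for smooth $f\in L^2(P)$. Applied to the exponential tilts of $P$, this shows that the logarithmic Laplace transform of $P$ has Hessian at most $1$. Consequently $\KL(Q\|P)\ge\frac12|\text{mean of }Q-\text{mean of }P|^2$ for every $Q$.

(F2) \emph{Talagrand's transport inequality} \cite{T96}. The quadratic Wasserstein distance satisfies $\mathsf W^2(Q,\gamma)\le2\KL(Q\|\gamma)$.

(F3) \emph{Uniform entropy bound} \cite[Theorem 2.6.7]{vW}. Suppose that the subgraphs of a class of functions form a VC class, and that $\Phi$ is an envelope. Then for every probability measure $P$ and $0<\varepsilon<1$, the class is covered by $C\varepsilon^{-C}$ balls of radius $\varepsilon\|\Phi\|_{L^2(P)}$ in $L^2(P)$. The constant depends only on the VC dimension.
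\smallskip

The first lemma holds for every $v$.

\begin{lem}\label{l:rep}
For every $\beta>0$ there is a finitely valued variable $A$, coupled with $v$, such that
$$R(A,\beta)\le I(\beta)+2\beta\sqrt{2D(\beta)\Delta(\beta)}.$$
\end{lem}

\begin{proof}
Replacing $v$ by $\sqrt\beta\,v$, we may assume $\beta=1$. Write $y=Y_1$, $m=m_1$, $\Sigma=\Sigma_1$, $D=D(1)$ and $\Delta=\Delta(1)$. The density of $y$ with respect to $\gamma$ is
$$Z(y)=\sum_x\pk{v=x}e^{\ip yx-|x|^2/2},$$
and $\nabla\ln Z=m$, $\nabla^2\ln Z=\Sigma$.

Given $y$, draw $v_1,v_2,v_3$ independently from the conditional law of $v$. We regard $v_3$ as $v$ and take $A=(v_1,v_2)$. For $k=2,3$ let $P_k$ be the conditional law of $y$ given $v_1,\dots,v_k$. Its density is proportional to $e^{-U_k}$, where
$$U_k(y)=\tfrac12|y|^2-\ip y{v_1+\dots+v_k}+(k-1)\ln Z(y),\qquad\nabla^2U_k=1+(k-1)\Sigma.$$
Put $\bar m_k=\E[m\,|\,v_1,\dots,v_k]$. Then $\E[v_3|A]=\bar m_2$. Applying (F1) under $P_2$ to each coordinate of $m$, we get
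\begin{equation}\label{BLuse}
\E|\bar m_3-\bar m_2|^2\le\E|m-\bar m_2|^2\le\Delta,\qquad V(A)=D+\E|m-\bar m_2|^2\le2D.
\end{equation}
Since $\nabla U_k$ has mean zero under $P_k$, the mean of $P_k$ is $v_1+\dots+v_k-(k-1)\bar m_k$. The means of $P_3$ and $P_2$ therefore differ by $(v_3-\bar m_2)-2(\bar m_3-\bar m_2)$. By the last part of (F1) and \eqref{BLuse},
$$I(v_3;y\,|\,A)=\E\KL(P_3\|P_2)\ge\tfrac12\E\big|(v_3-\bar m_2)-2(\bar m_3-\bar m_2)\big|^2\ge\tfrac12V(A)-2\sqrt{2D\Delta}.$$
Finally, $v_3$ and $A$ are independent given $y$, so $I(1)=I(v_3;y,A)=I(v_3;A)+I(v_3;y\,|\,A)$. The claim follows.
\end{proof}

From now on assume {\bf A2}. Then the subgraphs of the functions $\varrho^2(\cdot,t)$, $t\in E$, form a VC class, by Assouad's duality argument \cite{Ass}. Indeed, if they shatter $2^k$ points, there are $2^k$ balls for which every pattern of membership is realized by some $t$. Label these balls by the subsets of $\{1,\dots,k\}$, and choose $t_i$ lying exactly in the balls whose label contains $i$. Then the balls shatter $\{t_1,\dots,t_k\}$, so $k$ is bounded.

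Call $v$ \emph{admissible} if its set of values is isometric to a subset of $\lambda\phi(E)$ for some $\lambda>0$. Admissibility is preserved by scaling and by conditioning. In the next two lemmas $C$ depends only on the VC dimension in {\bf A2}.

\begin{lem}\label{l:vc}
If $v$ is admissible and $0<\eta\le\beta$, then
$$\Delta(\beta)\le D(\beta)-D(\beta+\eta)+\frac C\eta\ln\big(2+\beta D(\beta)\big).$$
\end{lem}

\begin{proof}
By scaling we may assume $\beta=1$. We argue conditionally on $Y_1$. Let $P$ be the conditional law of $v$, with mean $m$ and covariance $\Sigma$. Put $\delta=\tr\Sigma$ and $T=(\Sigma(1+\Sigma)^{-1})^{1/2}$, so that $T^2\le1$ and $T^2\le\Sigma$. We first show that $Tv$ can be described to precision $1$ with little entropy.

For $r=1,2,\dots$ let $S_r$ be the set of values $x$ of $v$ with $r-1\le|x-m|<r$. If $S_r$ is not empty, fix $x_r\in S_r$ and consider
$$f_x(z)=\tfrac12|z-x|^2-\tfrac12|z-x_r|^2,\qquad x\in S_r,$$
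as functions on the set of values of $v$. Subtracting a fixed function does not change the VC dimension of the subgraphs. Moreover $|f_x(z)|\le2r(|z-m|+r)$, and this envelope has norm at most $2r(\sqrt\delta+r)$ in $L^2(P)$. For $x,x'\in S_r$,
$$|T(x-x')|^2\le\ip{x-x'}{\Sigma(x-x')}=\Var_P(f_x-f_{x'})\le\|f_x-f_{x'}\|^2_{L^2(P)}.$$
By (F3), $S_r$ can be split into at most $C(r+\sqrt\delta)^C$ cells within each of which $|T(x-x')|\le1$. Let $Q$ be the cell containing $v$. Under $P$, the index $r$ of the set $S_r$ containing $v$ has mean at most $1+\sqrt\delta$, hence entropy at most $1+\ln(1+\sqrt\delta)$. By Jensen's inequality the entropy of $Q$ satisfies
$$H(Q)\le C\ln(2+\delta).$$

Apply $T$ to the increment $Y_{1+\eta}-Y_1$ and add an independent centered Gaussian vector with covariance $\eta(1-T^2)$. The result is an observation of the form $\eta Tv+\sqrt\eta\,g$. By \eqref{IR}, applied to $Tv$ with $A=Q$, it carries information at most $H(Q)+\eta/2$. By \eqref{imm}, it estimates $Tv$ with mean square error at most $2H(Q)/\eta+1$. The best estimate based on the increment itself is $Tm_{1+\eta}$. Therefore
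\begin{align*}
\tr\big[\Sigma^2(1+\Sigma)^{-1}\big]&=\E\big[|T(m_{1+\eta}-m)|^2\,\big|\,Y_1\big]+\E\big[|T(v-m_{1+\eta})|^2\,\big|\,Y_1\big]\\
&\le\E\big[|m_{1+\eta}-m|^2\,\big|\,Y_1\big]+\frac C\eta\ln(2+\delta).
\end{align*}
Take expectations, and use $\E|m_{1+\eta}-m_1|^2=D(1)-D(1+\eta)$, $\E\delta=D(1)$ and Jensen's inequality.
\end{proof}

\begin{lem}\label{l:core}
If $v$ is admissible and $\beta>0$, there is a finitely valued variable $A$, coupled with $v$, such that
$$R(A,\beta)\le I(\beta)+C\big(2+I(\beta)\big)^{5/6}.$$
\end{lem}

\begin{proof}
Again let $\beta=1$. Put $M=2+I(1)$, $n=\lceil M^{1/3}\rceil$ and $\eta=M^{-1/6}/n$. Since $D(1)\le2M$, some $\beta'=1+i\eta$ with $0\le i<n$ satisfies $D(\beta')-D(\beta'+\eta)\le2M/n$. Lemma \ref{l:vc} gives
$$\Delta(\beta')\le2M^{2/3}+CM^{1/2}\ln M\le CM^{2/3}.$$
Take $A$ from Lemma \ref{l:rep} at $\beta'$. By \eqref{imm},
$$R(A,1)\le R(A,\beta')\le(1+M^{-1/6})I(1)+C\sqrt{M\cdot M^{2/3}}\le I(1)+CM^{5/6}.\qedhere$$
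\end{proof}

\proofof{Theorem \ref{t:var}}
Let $u$ be large, and put
$$J=\lceil L^{1/30}\rceil,\qquad z_j=\frac J{J-j}\quad(0\le j\le J-1).$$
We write $a\lesssim b$ for $a\le b+O(L^{29/30}\ln L)$, and $a\approx b$ if this holds in both directions. All estimates are uniform in $\mu$.

\step{Step 1. Reduction to a finite set}
Let $E_u$ be a $u^{-3}$-net of $(E,\varrho)$ that contains a point of variance $1$ and satisfies $\ln|E_u|\le CL$. Taking $\nu$ uniform on a $1/\lambda$-net in \eqref{Rdual} shows that
\begin{equation}\label{Rbound}
0\le\cR_\mu(\lambda)\le C\ln\lambda,\qquad\lambda\ge2.
\end{equation}
Since $\cR_\mu$ is non-decreasing,
\begin{equation}\label{riemann}
0\le\int_0^1\cR_\mu(u/x)\,dx-\frac1J\sum_{j=0}^{J-1}\cR_\mu(z_ju)\le\int_0^{1/J}\cR_\mu(u/x)\,dx\le\frac{CL}J.
\end{equation}
If $\nu$ is carried by the unit ball of $\HH$, then $\ell_\nu(\cdot,\lambda)$ is $2\lambda^2$-Lipschitz for $\varrho$. Also $\sigma^2$ is $2$-Lipschitz. Moving $\mu$ to $E_u$ therefore changes the sum in \eqref{riemann} and the last term in \eqref{Theta} by $o(1)$. Hence
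\begin{equation}\label{Thetafin}
\Theta(u)\approx\sup_{\mu\text{ on }E_u}\Big\{\frac1J\sum_{j=0}^{J-1}\cR_\mu(z_ju)-\frac{u^2}2\int(1-\sigma^2)\,d\mu\Big\}.
\end{equation}

Identify the span of $\phi(E_u)$ with $\R^N$, so that $X(t)=\ip g{\phi(t)}$ on $E_u$. For $\mu$ on $E_u$ let $v=u\phi(\tau)$, where $\tau$ has law $\mu$. Put
$$\Lambda(\mu)=\sup\big\{\E\ip yv-\KL(y)\big\},$$
the supremum being over all random vectors $y$ coupled with $v$ and with $\KL(y)<\infty$. By Lemma \ref{l:lap} and the Gibbs variational principle,
$$\ln\frac{\pi(u)}{\Psi(u)}=\ln\E e^{u\max_{E_u}X}-\frac{u^2}2+O(1)=\sup_{\mu\text{ on }E_u}\Lambda(\mu)-\frac{u^2}2+O(1).$$
As $\E|v|^2=u^2\int\sigma^2d\mu$, it suffices by \eqref{Thetafin} to prove that
\begin{equation}\label{goal}
\Lambda(\mu)\approx\frac12\E|v|^2+\frac1J\sum_{j=0}^{J-1}\cR_\mu(z_ju).
\end{equation}

\step{Step 2. Nested descriptions of $v$}
Put $\beta_j=z_j^2$. The entropy of $v$, and of each conditional law of $v$, is at most $CL$. So for all these laws the error term in Lemma \ref{l:core} is at most $\epsilon:=CL^{5/6}$. We construct finitely valued variables $A_0,\dots,A_{J-2}$, each determining the previous ones, such that
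\begin{equation}\label{nest}
R(A_j,\beta_j)\le I(\beta_j)+(j+1)\epsilon,\qquad0\le j\le J-2.
\end{equation}
Lemma \ref{l:core} provides $A_0$. Given $A_{j-1}$, apply that lemma at $\beta_j$ to each conditional law of $v$ given $A_{j-1}$. Let $A_j$ consist of $A_{j-1}$ and the new variable. Then
$$I(v;A_j\,|\,A_{j-1})+\frac{\beta_j}2V(A_j)\le I(v;Y_{\beta_j}\,|\,A_{j-1})+\epsilon.$$
Adding $I(v;A_{j-1})$ to both sides gives
$$R(A_j,\beta_j)\le I(\beta_j)+I(v;A_{j-1}\,|\,Y_{\beta_j})+\epsilon.$$
The quantity $I(v;A_{j-1}|Y_\beta)=I(v;A_{j-1})-I(A_{j-1};Y_\beta)$ is non-increasing in $\beta$. By \eqref{IR}, its value at $\beta_{j-1}$ is at most $R(A_{j-1},\beta_{j-1})-I(\beta_{j-1})\le j\epsilon$. This proves \eqref{nest}.

Complete the sequence by $A_{J-1}=(A_{J-2},v)$, and write
$$\hat v_j=\E[v|A_j],\qquad V_j=V(A_j),\qquad R_j=R(A_j,\beta_j),\qquad\bar R=\frac1J\sum_{j=0}^{J-1}R_j.$$
Then $\hat v_j$ is a martingale with $\hat v_{J-1}=v$ and $V_{J-1}=0$. For all $j$ we have $z_j^2V_j\le2R_j\le CL$. By \eqref{IR} and \eqref{Rprimal}, $I(\beta_j)\le\cR_\mu(z_ju)\le R_j$. Together with \eqref{nest} this gives
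\begin{equation}\label{Rbar}
\bar R\approx\frac1J\sum_{j=0}^{J-1}\cR_\mu(z_ju).
\end{equation}
Both $z_{j+1}-z_j$ and $z_j-z_{j-1}$ equal $J^{-1}z_j^2\big(1+O(1/(J-j))\big)$. Hence, with errors $O(L\ln J/J)$,
\begin{equation}\label{S}
S:=\frac1J\sum_{j=0}^{J-2}z_j^2V_j\approx\sum_{j=0}^{J-2}(z_{j+1}-z_j)V_j\approx\sum_{j=1}^{J-2}(z_j-z_{j-1})V_j.
\end{equation}

\step{Step 3. Upper bound}
Let $y$ be coupled with $v$, and take $y$ and $A_{J-1}$ independent given $v$. Put $d_0=\hat v_0$, $d_i=\hat v_i-\hat v_{i-1}$ for $i\ge1$, and $w_j=\sum_{i\le j}z_id_i$. Since $z_i(J-i)=J$, we have $v=J^{-1}\sum_jw_j$. The vector $w_j$ is a function of $A_j$. The Gibbs inequality, applied conditionally on $A_j$, gives
$$\E\ip y{w_j}\le\tfrac12\E|w_j|^2+\KL(y)+I(y;A_j)\le\tfrac12\E|w_j|^2+\KL(y)+I(v;A_j).$$
The $d_i$ are orthogonal in $L^2$, with $\E|d_0|^2=\E|v|^2-V_0$ and $\E|d_i|^2=V_{i-1}-V_i$. Therefore
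$$\frac1J\sum_{j=0}^{J-1}\E|w_j|^2=\sum_{i=0}^{J-1}z_i\E|d_i|^2=\E|v|^2+\sum_{j=0}^{J-2}(z_{j+1}-z_j)V_j\approx\E|v|^2+S.$$
Averaging over $j$, we obtain
\begin{equation}\label{upper}
\Lambda(\mu)\lesssim\frac12\E|v|^2+\frac S2+\frac1J\sum_{j=0}^{J-1}I(v;A_j)=\frac12\E|v|^2+\bar R.
\end{equation}

\step{Step 4. Lower bound}
We construct a vector $y$ that has the law of $v+g$ but is more strongly correlated with $v$. Let $1\le j\le J-2$ and $0<z\le z_j$. By \eqref{KLI}, applied conditionally on $A_j$,
$$\E\KL\Big(\mathrm{Law}\big(z(v-\hat v_j)+g\,\big|\,A_j\big)\Big\|\gamma\Big)=\frac{z^2}2V_j-I(v;Y_{z^2}\,|\,A_j).$$
The right side is non-decreasing in $z$, by the conditional form of $I'=D/2$. At $z=z_j$ it equals $R_j-I(v;A_j,Y_{\beta_j})$, which is at most $R_j-I(\beta_j)\le J\epsilon$. By (F2),
\begin{equation}\label{invisible}
\E\,\mathsf W^2\Big(\mathrm{Law}\big(z(v-\hat v_j)+g\,\big|\,A_j\big),\gamma\Big)\le2J\epsilon,\qquad0<z\le z_j.
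\end{equation}

Define $p_0=v$ and $p_j=p_{j-1}+(z_j-z_{j-1})(v-\hat v_j)$ for $1\le j\le J-2$. There is a function $q_j$ of $A_j$ such that
$$p_{j-1}=q_j+z_{j-1}(v-\hat v_j),\qquad p_j=q_j+z_j(v-\hat v_j).$$
By \eqref{invisible}, the conditional laws of $p_{j-1}+g$ and $p_j+g$ given $A_j$ are at mean square Wasserstein distance at most $8J\epsilon$. Since $\mathsf W^2$ is jointly convex, the same holds for their conditional laws given $A_0$. Put $p=p_{J-2}$. By the triangle inequality and the gluing lemma, an extension of the probability space carries a vector $y$ such that
$$(y,A_0)\overset d=(v+g,A_0),\qquad\E|y-p-g|^2\le8J^3\epsilon.$$
The first property gives $\KL(y)=\frac12\E|v|^2-I(1)$ and $\E\ip y{\hat v_0}=\E\ip v{\hat v_0}$. The second gives
$$\E\ip y{v-\hat v_0}\ge\E\ip p{v-\hat v_0}-\sqrt{8J^3\epsilon V_0}=\E\ip v{v-\hat v_0}+\sum_{j=1}^{J-2}(z_j-z_{j-1})V_j-O(L^{29/30}).$$
Using \eqref{S}, we conclude that
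\begin{equation}\label{lower}
\Lambda(\mu)\gtrsim\frac12\E|v|^2+I(1)+S.
\end{equation}

It remains to compare $I(1)+S$ with $\bar R$. For $j\le J-3$, \eqref{nest} and \eqref{IR} give
$$R_{j+1}\le R(A_j,\beta_{j+1})+J\epsilon=R_j+\tfrac12(z_{j+1}^2-z_j^2)V_j+J\epsilon.$$
Also $R_0\le I(1)+\epsilon$, and $(R_{J-1}-R_{J-2})/z_{J-1}\le CL/J$. Summing by parts,
$$\bar R=R_0+\sum_{j=0}^{J-2}\frac{R_{j+1}-R_j}{z_{j+1}}\lesssim I(1)+\sum_{j=0}^{J-2}(z_{j+1}-z_j)V_j\approx I(1)+S.$$
Combined with \eqref{Rbar}, \eqref{upper} and \eqref{lower}, this proves \eqref{goal}. The theorem follows because $29/30<0.97$. \QED

\proofof{Theorem \ref{t:exp}}
H\"older continuity gives $\varrho(s,t)\le C|s-t|^\kappa$ for some $\kappa>0$, and {\bf A1} follows. The balls form a definable family, and definable families are VC classes \cite[Chapter 5]{vdD}, so {\bf A2} holds. By Theorem \ref{t:var} and \eqref{Rbound}, we only have to show that $\Theta(u)/L$ converges. The plan is to approximate $\Theta(u)$ by an expression involving a bounded number of integrations, and then to apply Lemma \ref{l:def}.

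Every o-minimal structure is contained in one that defines $\exp$ \cite{Sp}, so we assume that $\exp$ is definable. We may also assume $E\subset(0,1)^d$. By definable choice there is a definable map $\mathrm{pr}:[0,1]^d\to E$ sending each point to a nearest point of $E$. Let $\mm$ be the image of Lebesgue measure under $\mathrm{pr}$. For $t\in E$ we have $|\mathrm{pr}(x)-t|\le2|x-t|$. Therefore
\begin{equation}\label{ball}
\mm\{s:\varrho(s,t)\le\varepsilon\}\ge C^{-1}\varepsilon^{d/\kappa},\qquad t\in E,\ 0<\varepsilon\le1.
\end{equation}

\step{Step 1. A finite-dimensional set of centers}
Fix integers $J,k\ge1$, now independent of $u$, and let $z_j=J/(J-j)$. For $\bs=(s_1,\dots,s_k)\in E^k$ put $\bar\phi(\bs)=k^{-1}\sum_i\phi(s_i)$. Given a pair $(\tau,W)$ as in \eqref{Rprimal}, use Maurey's sampling argument: conditionally on $W$, draw $s_1,\dots,s_k$ as independent copies of $\tau$. Then
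$$I(\tau;\bs)\le I(\tau;W),\qquad\E\|\phi(\tau)-\bar\phi(\bs)\|^2\le(1+1/k)\,\E\|\phi(\tau)-W\|^2.$$
So restricting $\nu$ in \eqref{Rdual} to images under $\bar\phi$ of measures on $E^k$ increases $\cR_\mu$ by a factor at most $1+1/k$.

Put $b=kd/\kappa+1$ and
$$K_j^0(t,\bs)=e^{-z_j^2u^2\|\phi(t)-\bar\phi(\bs)\|^2/2},\qquad K_j=K_j^0+u^{-b},\qquad p(t)=\min\Big(\frac{u^2}2\big(1-\sigma^2(t)\big),\,bL\Big).$$
For a tuple $\bn=(\nu_0,\dots,\nu_{J-1})$ of non-zero finite measures on $E^k$ let
$$f_{\bn}(t)=-\frac1J\sum_j\ln(K_j\nu_j)(t)-p(t),\qquad\text{where }(K_j\nu)(t)=\int K_j(t,\bs)\,\nu(d\bs).$$
Let $\Theta_{J,k}(u)=\inf_{\bn}\max_Ef_{\bn}$, the infimum being over tuples of probability measures. We claim that for large $u$
\begin{equation}\label{approx1}
|\Theta(u)-\Theta_{J,k}(u)|\le CL\,(1/J+1/k),
\end{equation}
with $C$ independent of $J$ and $k$.

First use $K_j^0$ in place of $K_j$ and do not truncate $p$. The function $\int f_{\bn}d\mu$ is linear in $\mu$, convex in $\bn$, and weakly continuous on compact convex sets. So the claim follows in this case from \eqref{riemann}, the sampling argument and the minimax theorem. Next, \eqref{ball} gives $K_j^0\mm^k\ge u^{-b}$ for large $u$, where $\mm^k$ is the product measure. Thus $K_j^0\nu\le K_j\nu\le2K_j^0\big((\nu+\mm^k)/2\big)$, and passing to $K_j$ changes the value by at most $\ln2$. Finally, at the points where $p$ is truncated we have $f_{\bn}\le0$, while $f_{\bn}\ge-\ln2$ at a point of variance $1$. So the truncation changes the value by at most $\ln2$ as well. This proves \eqref{approx1}.

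It now suffices to show that $\Theta_{J,k}(u)/L$ converges for fixed $J$ and $k$. Below, constants $C$ may depend on $J$ and $k$, and $O(1)$ means bounded as $u\to\infty$.

\step{Step 2. A bounded number of iterations}
If $t$ and the $s_i$ move by at most $u^{-2}$ in the metric $\varrho$, then $\ln K_j(t,\bs)$ and $p(t)$ change by $O(1)$. With \eqref{ball} this has two consequences. First, for an integer $q\ge1$ and $G(\bn)=\int e^{qf_{\bn}}d\mm$,
\begin{equation}\label{soft}
\max_Ef_{\bn}-CL/q-O(1)\le q^{-1}\ln G(\bn)\le\max_Ef_{\bn}.
\end{equation}
Second, we can spread the mass of a nearly optimal tuple over products of balls of radius $u^{-2}$. This gives probability measures $\nu_j^*$ with
\begin{equation}\label{star}
\nu_j^*\le u^C\mm^k,\qquad\max_Ef_{\bn^*}\le\Theta_{J,k}(u)+O(1).
\end{equation}

We use a monotone variant of the Blahut--Arimoto iteration \cite{Bl}. The idea that a bounded number of rounds suffices on the logarithmic scale comes from distributed algorithms for covering problems \cite{KW}. Put $\nu_j^0=\mm^k$. Given $\bn^n$, write $f_n=f_{\bn^n}$ and $G_n=G(\bn^n)$, and define
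\begin{equation}\label{iter}
g_j^n(\bs)=\frac1{G_n}\int e^{qf_n(t)}\frac{K_j(t,\bs)}{(K_j\nu_j^n)(t)}\,\mm(dt),\qquad\nu_j^{n+1}=(1+g_j^n)\,\nu_j^n.
\end{equation}
Since $\int g_j^nd\nu_j^n=1$, the measure $\nu_j^n$ has mass $n+1$. Since the measures increase with $n$, both $G_n$ and $G_ng_j^n(\bs)$ are non-increasing in $n$. Let $M=q^2$. We claim that
\begin{equation}\label{approx2}
\big|q^{-1}\ln G_{M^2}-\Theta_{J,k}(u)\big|\le CL/q+O(1),
\end{equation}
with $C$ independent of $q$. The lower bound for $G_{M^2}$ follows from \eqref{soft} after normalizing the measures.

For the upper bound, note that $-bL-\ln(2n+2)\le f_n\le bL$. Hence $G_0/G_{M^2}\le u^{3qb}$ for large $u$, and some $n\in\{M,2M,\dots,M^2\}$ satisfies $G_{n-M}/G_n\le u^{3qb/M}$. For $n-M\le i<n$ we then have $g_j^i\ge u^{-3qb/M}g_j^n$. Multiplying these inequalities gives
$$\nu_j^n\ge u^{-3qb}\,(g_j^n)^M\,\mm^k.$$
By H\"older's inequality and \eqref{star},
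$$\int g_j^n\,d\nu_j^*\le\big((M^2+1)\,u^{3qb+C}\big)^{1/M}.$$
Let $\mu_n=e^{qf_n}\mm/G_n$. Two applications of Jensen's inequality give
$$\frac1q\ln\frac{G_n}{G(\bn^*)}\le\int(f_n-f_{\bn^*})\,d\mu_n=\frac1J\sum_j\int\ln\frac{K_j\nu_j^*}{K_j\nu_j^n}\,d\mu_n\le\frac1J\sum_j\ln\int g_j^n\,d\nu_j^*\le\frac{CL}q+O(1).$$
As $G_{M^2}\le G_n$, this together with \eqref{soft} and \eqref{star} proves \eqref{approx2}.

\step{Step 3. Convergence}
Compose all functions with $\mathrm{pr}$ in each variable, so that integrals against $\mm$ become Lebesgue integrals. The squared norm in $K_j^0$ is a linear combination of values of the covariance. Thus $K_j$ and $e^{-p}$ are definable in all variables, including $u$, and they lie between $u^{-b}$ and $2$. They therefore belong to the class $\mathcal D$ of Lemma \ref{l:def}. By that lemma and \eqref{iter}, so do the densities of all the $\nu_j^n$, and so does $G_{M^2}$. Hence $\ln G_{M^2}/L$ converges as $u\to\infty$. Since $q$ is arbitrary, \eqref{approx2} shows that $\Theta_{J,k}(u)/L$ converges. Since $J$ and $k$ are arbitrary, \eqref{approx1} shows that $\Theta(u)/L$ converges. \QED

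\proofof{Proposition \ref{p:agg}}
The covariance is H\"older continuous and definable in $\R_{\mathrm{an},\exp}$, so Theorem \ref{t:exp} applies. Take for $\HH$ the space spanned by $\xi$ and the $B_{\alpha_i}$. Put $\chi(x,y)=\min_j\big(h_j+b_jy/(2x^2)\big)$.

\step{Lower bound}
Fix $y>0$ and let $s=yL/u^2$. Let $\mu$ be uniform on $\{s\}\times[0,1]$. Let $e_i(t)$ be the unit vector $s^{-1/2}\big(B_{\alpha_i}(t+s^{1/\alpha_i})-B_{\alpha_i}(t)\big)$. For $w\in\HH$ let $\sqrt{a_is}\,w_i$ be the projection of $w$ onto the span of $B_{\alpha_i}$. Then
$$\|\phi(s,t)-w\|^2\ge s\sum_ia_i\|e_i(t)-w_i\|^2.$$
Fix $0<\delta<1$ and let $T_i=\{t\in[0,1]:\|e_i(t)-w_i\|^2<1-\delta\}$. Since $\alpha_i<2$, there is $C_\delta$ such that $\ip{e_i(t)}{e_i(t')}\le\delta/2$ whenever $|t-t'|\ge C_\delta s^{1/\alpha_i}$. If $t_1,\dots,t_k\in T_i$ are separated in this way, then
$$1-\delta>\frac1k\sum_l\|e_i(t_l)-w_i\|^2\ge\frac1{2k^2}\sum_{l,l'}\|e_i(t_l)-e_i(t_{l'})\|^2\ge\Big(1-\frac1k\Big)\Big(1-\frac\delta2\Big),$$
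so $k<2/\delta$. Hence $T_i$ has length $O(s^{1/\alpha_i})=u^{-h_i+o(1)}$, uniformly in $w$.

Split $[0,1]$ according to the largest $j$ with $t\in T_j$, taking $j=0$ if there is none. For fixed $x\in(0,1]$ this gives, uniformly in $w$,
$$\int_0^1e^{-u^2\|\phi(s,t)-w\|^2/(2x^2)}dt\le\sum_{j=0}^nu^{-h_j-(1-\delta)b_jy/(2x^2)+o(1)}.$$
Apply Jensen's inequality in \eqref{Rdual} and let $\delta\to0$. We get $\liminf\cR_\mu(u/x)/L\ge\chi(x,y)$. By Fatou's lemma, $\theta$ is at least the right side of \eqref{aggtheta}.

\step{Upper bound}
Write $y=u^2s/L$, and fix a large $y_0$. Let $X_j$ be the field \eqref{agg} with the sum restricted to $i\le j$. On $\{y\le y_0\}$ it has a $1/u$-net with at most $L^Cu^{h_j}$ points. Indeed, it suffices to use a grid of mesh $u^{-2}L^{-C}$ in $s$ and, if $j\ge1$, a grid of mesh $u^{-h_j}/C$ in $t$. Let $\nu_j$ be the uniform measure on the corresponding vectors $X_j(s,t)\in\HH$. Every $\phi(s,t)$ with $y\le y_0$ is at squared distance at most $b_js+u^{-2}$ from one of them.

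Let $\nu$ be the average of $\nu_0,\dots,\nu_n$ and of the uniform measure on a $1/u$-net of $\phi(E)$ of polynomial size. Then
$$\ell_\nu\big((s,t),u/x\big)\le\frac1{2x^2}+\begin{cases}\chi(x,y)L+O(\ln L),&y\le y_0,\\ C_0L,&\text{for all }y,\end{cases}$$
where $C_0$ does not depend on $y_0$. Use this bound in \eqref{Theta} for $x\ge L^{-1/2}$, and \eqref{Rbound} for $x<L^{-1/2}$. Choose $y_0$ with $(c-b_0)y_0/2>C_0$, so that the points with $y>y_0$ contribute a negative amount. It follows that $\Theta(u)$ is at most $L$ times the right side of \eqref{aggtheta}, plus $O(\sqrt L)$. \QED

\proofof{Corollary \ref{c:two}}
For $a,g>0$,
$$\int_0^1\min\Big(g,\frac{ay}{2x^2}\Big)dx=\begin{cases}\sqrt{2agy}-ay/2,&ay\le2g,\\ g,&ay>2g,\end{cases}$$
and this function of $y$ is concave. For $n=1$ the maximum in \eqref{aggtheta} is at $y=2a_1h_1/c^2$ and equals $a_1h_1/c$.

Let $n=2$. If $g_1/a_1\ge g_2/a_2$, the index $j=1$ can be dropped from the minimum. We are then in the previous case, with $a_1+a_2$ and $g_1+g_2$ in place of $a_1$ and $h_1$. Otherwise the minimum equals $\sum_{i=1}^2\min\big(g_i,a_iy/(2x^2)\big)$. For $c\ge c_*$ the maximum is at $y=2(\sqrt{a_1g_1}+\sqrt{a_2g_2})^2/c^2\le2g_1/a_1$. For $c<c_*$ it is at $y=2a_2g_2/(c-a_1)^2$, which lies between $2g_1/a_1$ and $2g_2/a_2$. Substitution gives the stated values. \QED

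\proofof{Proposition \ref{p:BM}}
For $\kappa,T>0$ put
$$M_\kappa(T)=\sup\{B(t+s)-B(t)-\kappa s/2:\ 0\le t\le T,\ s\ge0\}.$$
The variable $M_\kappa(1)$ is at most $2\max_{[0,1]}|B|$ plus an independent exponential variable of rate $\kappa$. By stationarity,
\begin{equation}\label{Mtail}
\pk{M_\kappa(T)>y}\le C(1+T)e^{-\kappa y},\qquad0<\kappa\le c,\ y\in\R.
\end{equation}
Moreover $\kappa M_\kappa(T)\overset d=M_1(\kappa^2T)$, and
\begin{equation}\label{gumbel}
\pk{M_1(T)\le\ln(T/2)+w}\to\exp(-e^{-w}),\qquad T\to\infty.
\end{equation}
Under the restriction $t+s\le T$, \eqref{gumbel} is the classical limit theorem for the maximum of reflected Brownian motion; see \cite{BW}. The windows containing $T$ do not affect it, since their supremum is stochastically bounded by a sum of two exponential variables.

Let $p_u(y)$ be the conditional probability of $\{\sup X>u\}$ given $\xi=u-y/u$. Then
\begin{equation}\label{cond}
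\pi(u)=\frac{e^{-u^2/2}}{u\sqrt{2\pi}}\int_\R e^{y-y^2/(2u^2)}p_u(y)\,dy.
\end{equation}
By Brownian scaling, $p_u(y)$ is the probability that
$$B(t+s)-B(t)-(u^2-y)\big(1-\sqrt{1-cs/u^2}\big)>y\qquad\text{for some }t\in[0,u^2],\ s\in[0,u^2/c].$$
For $y\le u^2$ the subtracted term is at least $c(1-y/u^2)s/2$. For $s\le u$ and $|y|\le u$ it equals $c(1+O(1/u))s/2$. By \eqref{Mtail} with $\kappa/2$ in place of $\kappa$, the probability that a window of length $s>u$ gives a positive value in $M_\kappa(u^2)$ tends to $0$ when $\kappa\to c$. Put $y_u=c^{-1}\ln(c^2u^2/2)$. These remarks and \eqref{gumbel} give
$$p_u(y_u+w)\to1-\exp(-e^{-cw}),\qquad w\in\R.$$
By \eqref{Mtail}, $p_u(y_u+w)\le\min(1,Ce^{-cw})$ as long as $y_u+w\le u$. Since $c>1$, dominated convergence shows that the part $y\le u$ of the integral in \eqref{cond} is asymptotic to
$$e^{y_u}\int_\R e^w\big(1-\exp(-e^{-cw})\big)dw=\Gamma(1-1/c)\,\big(c^2u^2/2\big)^{1/c}.$$

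Choose $\delta>0$ with $c(1-\delta)>1$. By \eqref{Mtail}, the part $u<y\le\delta u^2$ of the integral tends to $0$. The remaining part corresponds to the event $\{\sup X>u,\ \xi<(1-\delta)u\}$. With $\varepsilon=(1-1/c)/2$, this event implies $\sup(X-\varepsilon\xi)>(1-\varepsilon+\varepsilon\delta)u$. Writing $\rho=\sqrt{1-cs}$, we have
$$\Var(X-\varepsilon\xi)=(\rho-\varepsilon)^2+(1-\rho^2)/c\le(1-\varepsilon)^2,$$
because the middle expression is convex in $\rho$ and equals $(1-\varepsilon)^2$ at $\rho=0$ and $\rho=1$. By the Borell--TIS inequality \cite{AT}, the event has probability $o(\Psi(u))$. \QED

\section{Appendix}

The first lemma belongs to the circle of results of Lifshits \cite{Lif} relating Gaussian tails to Laplace transforms. We include a proof of the case that we need.

\begin{lem}\label{l:lap}
Assume {\bf A1}, and let $E_u$ be as in the proof of Theorem \ref{t:var}. Then, as $u\to\infty$,
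$$\ln\frac{\pi(u)}{\Psi(u)}=\ln\E e^{u\max_{E_u}X}-\frac{u^2}2+O(1).$$
\end{lem}

\begin{proof}
Let $F(u)=\E e^{u\sup_EX-u^2/2}$, and let $F_0(u)$ be the same quantity for $E_u$. Then $1\le F_0(u)\le|E_u|\le u^C$. Put $\omega=\sup\{X(s)-X(t):\varrho(s,t)\le u^{-3}\}$. Dudley's bound gives $\E\omega\le Cu^{-3}\sqrt L$, and the Borell--TIS inequality gives $\pk{\omega>1/u}\le e^{-u^4/8}$; see \cite{AT}. Also $\E e^{2u\sup_EX}\le e^{Cu^2}$. Splitting according to whether $\omega\le1/u$, and using the Cauchy--Schwarz inequality, we get
$$F_0(u)\le F(u)\le eF_0(u)+o(1).$$
It remains to prove that $F(u)\sim H(u)$, where $H(r)=\pi(r)/\Psi(r)$.

By Markov's inequality, $\pi(r)\le F(r)e^{-r^2/2}$ for $r>0$. Hence $1\le H(r)\le C(1+|r|)^C$ for all real $r$. For large $r$ write $\pi(r)=\Psi(r-\delta(r))$. Then $0\le\delta(r)\le Cr^{-1}\ln r$ and $H(r)\sim e^{r\delta(r)}$. By Ehrhard's inequality \cite{Ehr}, the function $r-\delta(r)$ is concave. So $\delta$ is convex and non-increasing, and on $[u/2,\infty)$ its slope is at most $4\delta(u/4)/u=O(u^{-2}\ln u)$ in absolute value. Thus $H(r)\sim H(u)$ uniformly for $|r-u|\le\sqrt u$. Finally,
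$$F(u)=\int_\R H(r)\,ue^{ur-u^2/2}\Psi(r)\,dr=\E H(u+\mathcal N-\mathcal E/u),$$
where $\mathcal N$ and $\mathcal E$ are independent standard normal and standard exponential variables. As $H$ grows at most polynomially, the last expectation is asymptotic to $H(u)$.
\end{proof}

Fix an o-minimal structure in which $\exp$ is definable. Let $\mathcal D$ be the class of positive functions $\psi(u,x)$, Borel in $x\in[0,1]^n$ for some $n\ge0$, with the following property. For each $\varepsilon>0$ there is a bounded definable function $h$ such that
$$\Big|\frac{\ln\psi(u,x)}{\ln u}-h(u,x)\Big|\le\varepsilon\qquad\text{for all }x\text{ and all }u\ge u_\varepsilon.$$

\begin{lem}\label{l:def}
The class $\mathcal D$ is closed under sums, products, real powers, and integration over $[0,1]$ in any coordinate of $x$. If $\psi\in\mathcal D$ depends only on $u$, then $\ln\psi(u)/\ln u$ converges as $u\to\infty$.
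\end{lem}

\begin{proof}
Products and powers are clear. For sums, use $\ln(\psi_1+\psi_2)=\max(\ln\psi_1,\ln\psi_2)+O(1)$.

For integration write $x=(x',y)$ with $y\in[0,1]$. After rounding, we may assume that $h$ takes finitely many values $c_1,\dots,c_l$. Each set $\{y:h(u,x',y)=c_i\}$ is a union of points and intervals, and their number is bounded uniformly in $(u,x')$ by \cite[Chapter 3]{vdD}. So its length $\lambda_i(u,x')$ is a definable function. The integral $\int_0^1\psi\,dy$ is within a factor $u^{\varepsilon}$ of $\sum_iu^{c_i}\lambda_i(u,x')$. The logarithm of this sum, divided by $\ln u$, is definable and lies between $\min c_i$ and $\max c_i$. Hence the integral belongs to $\mathcal D$.

A bounded definable function of $u$ is eventually monotone, so it converges. The upper and lower limits of $\ln\psi(u)/\ln u$ therefore differ by at most $2\varepsilon$, for every $\varepsilon>0$.
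\end{proof}

\end{document}
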